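# Sharp Discount Thresholds for Adaptive Max-Plus Approximation of Deterministic Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the adaptive max-plus method of Berthier and Bach, which uses soft indicators of stiffness $c$ and splits the cells with the largest Bellman error. We assume exact computations and an $L$-Lipschitz optimal value function. For a discount factor $\gamma<1/4$, the method reaches error $O(\varepsilon+L^2/c)$ in at most twice as many steps as the best dyadic partition needs splits to resolve the value function to accuracy $\varepsilon$. For $\gamma<1/3$, its limiting error is $O(L^2/c)$. Neither threshold can be raised. In every dimension, two-action examples whose rewards depend on $c$ make the method arbitrarily slow when $\gamma>1/4$, and keep its error of order $1/(1-\gamma)$ forever when $\gamma>1/3$. For each $\gamma\ge0.9$, a single one-dimensional Lipschitz example defeats it for all large $c$.

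## 1. Introduction

Max-plus methods [AGL08, Bac19] approximate a value function by a maximum of shifted basis functions. Berthier and Bach [BB20] use soft indicators of the cells of a partition. With cells of diameter at most $D$, their Propositions 1 and 3 bound the error by $4LD/(1-\gamma)$ when $c\ge L/(4D)$.

To avoid uniform partitions, they also propose to split cells greedily, according to the Bellman error. This works well in their experiments, but comes without a guarantee. We determine for which discount factors, apart from the boundary values, such a guarantee exists.

The obstruction is the following. A coarse cell with Bellman error $J$ can create a value error $J/(1-\gamma)$. The Bellman operator copies this larger error to other states, where it may form a feature too steep for soft indicators to fit. That feature attracts the splits, and the responsible cell is never refined.

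We prove these results:

- the greedy rule competes with the best dyadic partition when $\gamma<1/4$, and converges up to $O(L^2/c)$ when $\gamma<1/3$ (Section 3);
- both thresholds are sharp, and for $\gamma>1/3$ infinitely many splits may gain only a constant factor over the bound for the *initial* partition (Section 4);
- splitting all cells within a factor $\theta$ of the largest error restores convergence, up to $O(L^2/(c(1-\gamma)))$, if $\theta<(1-\gamma)/2$, but not if $\theta>(1-\gamma)/\gamma$ (Sections 3 and 4);
- for $\gamma\ge0.9$, the greedy rule fails on one Lipschitz problem for all large $c$ (Section 5), and with exact indicators the threshold is $1/2$ (Section 6).

**Setting:** The state space $\mathcal S$ of the Markov decision process (MDP) is a compact box in $\mathbb R^d$. There are finitely many actions, with continuous rewards $r(\cdot,a)$ and continuous dynamics $\varphi_a:\mathcal S\to\mathcal S$. The Bellman operator is
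$$TV(s)=\max_a\ r(s,a)+\gamma V(\varphi_a(s)),\qquad 0\le\gamma<1 .$$
We assume that its fixed point $V^*$ is $L$-Lipschitz, and write
$$H=\frac1{1-\gamma},\qquad \eta=\frac{L^2}{4c},\qquad x_+=\max\{x,0\}.$$

## 2. Adaptive Max-Plus Approximation

**2.1. Projections.** A partition consists of finitely many closed boxes with disjoint interiors that cover $\mathcal S$. The soft indicator of a cell $A$ is $-c\operatorname{dist}(\cdot,A)^2$. Two partitions $\mathcal A$ and $\mathcal B$ define a lower and an upper projection:
$$PF(s)=\max_{A\in\mathcal A}\ \alpha(A)-c\operatorname{dist}(s,A)^2,\qquad \alpha(A)=\min_{y\in\mathcal S}\ F(y)+c\operatorname{dist}(y,A)^2,$$
$$QF(s)=\min_{B\in\mathcal B}\ \beta(B)+c\operatorname{dist}(s,B)^2,\qquad \beta(B)=\max_{y\in\mathcal S}\ F(y)-c\operatorname{dist}(y,B)^2 .$$
These are the operators $WW^+$ and $Z^{\top+}Z^\top$ of [BB20]. We call the term indexed by a cell its *contribution*. Both operators are monotone and commute with the addition of constants, and
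$$\min F\le PF\le F\le QF\le\max F.$$
Two regularity properties hold for all partitions.

- **(R1)** $PF+c\|\cdot\|^2$ is convex, because $\|s\|^2-\operatorname{dist}(s,A)^2=\max_{y\in A}(2s\cdot y-\|y\|^2)$.
- **(R2)** If $F\ge0$, then $\sqrt{QF}$ is $\sqrt c$-Lipschitz. Indeed $\beta(B)\ge0$, so the square root of each contribution is $\sqrt c$-Lipschitz.

**2.2. Splitting Rules.** The approximation $V$ is the fixed point of the $\gamma$-contraction $PQT$. Put $U=QTV$, so that $V=PU$, and let
$$E_{\mathcal A}=\max_{\mathcal S}\,(U-V),\qquad E_{\mathcal B}=\max_{\mathcal S}\,(U-TV).$$
Splitting a cell replaces it by its $2^d$ dyadic children. Both partitions start from the same initial partition, and $V_k$ denotes the approximation after $k$ steps.

- The **greedy rule** [BB20, Section 6] splits one cell of $\mathcal A$ containing a maximizer of $U-V$, and one cell of $\mathcal B$ containing a maximizer of $U-TV$.
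- The **$\theta$-rule**, for $0<\theta\le1$, splits every cell of $\mathcal A$ in which $U-V$ reaches $\theta E_{\mathcal A}$, and every cell of $\mathcal B$ in which $U-TV$ reaches $\theta E_{\mathcal B}$.

Fixed points and maxima are computed exactly, and our results hold for any tie-breaking. In [BB20] the maxima are taken on a grid. The examples of Sections 4 and 5 also work on every sufficiently fine grid: for fixed $c$, the residuals are equicontinuous and are compared with margins independent of $k$.

**Comparison with existing results:** Bellman residuals guide aggregation in [BC89] and grid refinement for interpolation schemes in [Grü97]. Munos and Moore [MM02] observed that local criteria can spend many cells near discontinuities of the value function. In our examples, the value function is Lipschitz and the troublesome feature comes from the approximation. The matching pursuit of [Bac19] is presented without guarantees, and the adaptive max-plus method analyzed in [AGL23] uses a different criterion, based on optimal trajectories.

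For conforming finite elements, refining a cell with the largest error indicator gives convergence under general assumptions [MSV08], and a variant is instance optimal [DKS16]. We borrow from [MSV08] the observation that large cells are split only finitely often. Counting cells of large oscillation is standard in adaptive approximation [DeV98]. We know of no earlier convergence theorem or counterexample for the rule of [BB20].

## 3. Error Analysis

**3.1. Error Decomposition.** Let $\omega(A)=\sup_AV^*-\inf_AV^*$. Let $N(\varepsilon)$ be the number of cells with $\omega>\varepsilon$ among the initial cells and all their dyadic descendants. This is the least number of splits after which every cell has $\omega\le\varepsilon$. Define
$$u=\max(U-V^*),\qquad l=\max(V^*-V).$$
Since $V\le U$, we have $\|V-V^*\|_\infty\le\max\{u,l\}$.

**Proposition 1.** *For all partitions, and all $A\in\mathcal A$ and $B\in\mathcal B$,*
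$$V^*-\gamma l\le TV\le V^*+\gamma u, \tag{1}$$
$$(1-\gamma)u\le E_{\mathcal B},\qquad (1-\gamma)l\le E_{\mathcal A}, \tag{2}$$
$$U\le V^*+\gamma u+\omega(B)+\eta\ \text{ on }B,\qquad V\ge V^*-\gamma l-\omega(A)-\eta\ \text{ on }A. \tag{3}$$

*Proof.* Applying $T$ to $V^*-l\le V\le V^*+u$ gives (1). Then (2) follows from $U\le TV+E_{\mathcal B}$ and $V\ge U-E_{\mathcal A}\ge TV-E_{\mathcal A}$. On $B$,
$$U\le\beta(B)\le\gamma u+\max_BV^*+\max_{t\ge0}(Lt-ct^2),$$
and the last maximum equals $\eta$. The bound on $A$ follows in the same way from $V\ge\alpha(A)$ and $U\ge V^*-\gamma l$. □

In particular, cells of diameter at most $D$ give
$$\|V-V^*\|_\infty\le H(LD+\eta). \tag{4}$$

**3.2. The Greedy Rule.**

**Proposition 2.** *Let $\gamma<1/4$ and $\varepsilon>0$. Under the greedy rule, for all but at most $2N(\varepsilon)$ values of $k$,*
$$\|V_k-V^*\|_\infty\le\frac{2(\varepsilon+\eta)}{1-4\gamma}.$$

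*Proof.* A cell is split at most once in each partition. Hence at all but $2N(\varepsilon)$ steps, both selected cells have $\omega\le\varepsilon$. At such a step, evaluate (1) and (3) at the selected maximizers. With (2), this gives
$$(1-\gamma)u\le\gamma(u+l)+\varepsilon+\eta,\qquad (1-\gamma)l\le u+\gamma l+\varepsilon+\eta .$$
Let $M=\max\{2u,l\}$. The first inequality if $M=2u$, or the second if $M=l$, yields $(1-4\gamma)M\le2(\varepsilon+\eta)$. □

Once the selected cells are small, the softness of the indicators almost halves the bound on $E_{\mathcal A}$.

**Proposition 3.** *Let $\gamma<1/3$. Under the greedy rule,*
$$\limsup_{k\to\infty}\|V_k-V^*\|_\infty\le\frac{9\eta}{(1-3\gamma)^2}.$$

*Proof.* There are finitely many cells of each depth, so the diameters of the selected cells tend to zero. Let $M=\max\{u,l\}$. As above, $(1-\gamma)u\le\gamma(u+l)+\eta+o(1)$. At steps where $M=u$, this gives $(1-3\gamma)M\le\eta+o(1)$.

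For the other steps, let $s\in A$ be the selected point and cell of $\mathcal A$. Since
$$\operatorname{dist}(y,A)^2+\operatorname{dist}(y,B)^2\ge\tfrac12\operatorname{dist}(A,B)^2,$$
some $B\in\mathcal B$ satisfies $V(s)\ge\alpha(A)\ge\beta(B)+\frac c2\operatorname{dist}(A,B)^2$. With $t=\operatorname{dist}(s,B)$, we have
$$V(s)\ge\beta(B)+\tfrac c2t^2-o(1),\qquad U(s)\le\beta(B)+ct^2,\qquad \beta(B)\ge V^*(s)-Lt-\gamma l.$$
The last inequality is (1) at the point of $B$ nearest to $s$. Therefore
$$E_{\mathcal A}\le\tfrac c2t^2+o(1),\qquad E_{\mathcal A}\le u+\gamma l+Lt-\tfrac c2t^2+o(1).$$
Average these with weights $1-\lambda$ and $\lambda=\frac{3-\gamma}{4(1+\gamma)}\in(\frac12,\frac34]$, then maximize over $t$:
$$E_{\mathcal A}\le\lambda(1+\gamma)M+\frac{\lambda^2L^2}{2(2\lambda-1)c}+o(1)\le\frac{3-\gamma}4M+\frac{9\eta}{4(1-3\gamma)}+o(1).$$
When $M=l$, the claim follows from $(1-\gamma)M\le E_{\mathcal A}$. □

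**3.3. Splitting More Cells.**

**Proposition 4.** *Let $\theta<(1-\gamma)/2$ and $\varepsilon>0$. Under the $\theta$-rule, $\|V_k-V^*\|_\infty\le H(\varepsilon+\eta)$ for all but at most $2N(\varepsilon)$ values of $k$.*

*Proof.* At all but $2N(\varepsilon)$ steps, no cell with $\omega>\varepsilon$ is split. At such a step, let $M=\max\{u,l\}\ge0$, so that $E_{\mathcal A},E_{\mathcal B}\le2M$. On cells with $\omega\le\varepsilon$, use (3). On the other cells the residual is at most $2\theta M$, and we argue as for (2). This gives
$$(1-\gamma)M\le\max\{\varepsilon+\eta,\ 2\theta M\},$$
which implies the result. □

This bounds the number of steps, each of which may split many cells.

## 4. Lower Bounds

**4.1. A Family of MDPs.** Let $\mathcal S=[0,8]\times[0,1]^{d-1}$, and write $x$ for the first coordinate. The initial cells are the cubes $C_j=\{j\le x\le j+1\}$, for $0\le j\le7$. Assume $c\ge16H$, and put $\theta=1$ when considering the greedy rule.

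Choose $e_+,e_-\in[0,H/4]$ and set
$$J_\pm=(1-\gamma)e_\pm,\qquad \Delta=\gamma(e_++e_-),\qquad \Gamma=J_++\Delta=e_++\gamma e_- .$$
We require
$$J_+<\theta\Delta,\qquad J_-<\Gamma. \tag{5}$$
Note that $\Gamma\le H/2\le c/32$. Choose $w\in(0,1]$ so small that $w\sqrt c<\sqrt\Delta$ and
$$\theta(\sqrt\Delta-w\sqrt c)^2>J_+ . \tag{6}$$
Using the tents $\Lambda_j=(1-4|x-j-\frac12|)_+$, define
$$v=J_-\Lambda_1+J_+\Lambda_3-J_+\Lambda_5,\qquad h=\min\Big\{\Delta,\ c(x-3)_+^2,\ \frac{\Delta(8-x)}w\Big\},\qquad f=v+h.$$
Then $v$ is 1-Lipschitz, $0\le f\le\Gamma$, and $f\le c(x-3)^2$ for $x\ge3$.

Let $s_-$ and $s_+$ be the centers of $C_1$ and $C_5$. The MDP has two actions, with constant dynamics $\varphi_\pm\equiv s_\pm$ and rewards
$$r(s,-)=v(s)-\gamma v(s_-),\qquad r(s,+)=v(s)-\gamma v(s_+)-(\Delta-h(s)).$$
Since $h\le\Delta$, we have $Tv=v$. Thus $V^*=v$ and we may take $L=1$.

Call a pair of partitions *blocked* if $C_3,C_5\in\mathcal B$ and, when $e_->0$, also $C_1\in\mathcal A$. The initial pair is blocked.

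**Proposition 5.** *For a blocked pair, let $\tilde U=Qf$ and $\tilde V=P\tilde U$.*

*(a) $\tilde U=0$ on $C_0\cup C_2$. For $x\ge3$, we have $\tilde U\le\min\{\Gamma,c(x-3)^2\}$, with equality if $x\le15/4$.*

*(b) $U=\tilde U-\gamma e_-$ and $V=\tilde V-\gamma e_-$. Moreover, $(V-V^*)(s_\pm)=\pm e_\pm$.*

*(c) $U-V\le J_-$ on $C_1$, and the rule splits neither $C_3$ nor $C_5$ in $\mathcal B$.*

*Proof.* All coefficients of $\tilde U$ and $\tilde V$ lie in $[0,\Gamma]$. A distance of at least $1/4$ costs $c/16\ge2\Gamma$, so points and cells that far away never attain the extrema defining $P$ and $Q$.

(a) Every $B\subset C_0\cup C_2$ has $\beta(B)=0$, because $f$ vanishes for $x\le5/4$ and for $7/4\le x\le3$, and $f\le c(x-3)^2$ afterwards. This gives the zero values and the upper bound. For $3\le x\le15/4$, the cell $C_3$ contributes $\Gamma$. Cells to its left contribute at least $c(x-3)^2$, and cells to its right at least $\Gamma$. This gives equality.

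(b) On $C_1$ we have $0\le\tilde V\le\tilde U\le J_-$. If $e_-=0$, then $\tilde V(s_-)=0$. Otherwise $C_1\in\mathcal A$, and $\alpha(C_1)=0$ since $C_1$ touches $C_0$. All other cells are at distance at least $1/2$ from $s_-$, so again $\tilde V(s_-)=0$.

Next, $\tilde U=\Delta$ for $4\le x\le7$. The upper bound holds since $f\le\Delta$ for $x\ge15/4$. Outside the support of $\Lambda_5$, the lower bound is $\tilde U\ge f=\Delta$. On that support only the cell $C_5$ matters, and $\beta(C_5)=\Delta$. It follows that $\tilde V(s_+)=\Delta$.

Thus $V'=\tilde V-\gamma e_-$ satisfies $(V'-v)(s_\pm)=\pm e_\pm$, and
$$TV'=v+\max\{-\gamma e_-,\ \gamma e_+-\Delta+h\}=f-\gamma e_- .$$
Hence $PQTV'=V'$, and $V=V'$ by uniqueness.

(c) The bound on $C_1$ was obtained above. By (b), $U-TV=\tilde U-f$. This is at most $J_+$ on $C_5$, where $\tilde U=\Delta$. It is also at most $J_+$ on $C_3$, by (a) and $f\ge\min\{\Delta,c(x-3)^2\}$.

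On the other hand, $f=\Delta$ at $x=8-w$ and $f=0$ at $x=8$. Property (R2) gives $E_{\mathcal B}\ge(\sqrt\Delta-w\sqrt c)^2$. By (6), $\theta E_{\mathcal B}>J_+$. □

It remains to find when $C_1$ is never split in $\mathcal A$.

**4.2. The Threshold 1/4.**

**Proposition 6.** *Let $\gamma>1/4$, $c\ge16H$ and $\kappa=\sqrt{c/(8H)}$. There is a two-action MDP on $\mathcal S$, whose value function is 1-Lipschitz and independent of $c$, for which the greedy rule satisfies*
$$\|V_k-V^*\|_\infty\ge\frac H4\qquad\text{for all }k\le\begin{cases}\log_2\kappa,&d=1,\\ \kappa^{d-1},&d\ge2.\end{cases}$$

*Proof.* Take $e_-=2e_+=H/4$. Each inequality in (5) is equivalent to $\gamma>1/4$. Put $\ell=\sqrt{\Gamma/c}\le1/(4\kappa)$, and suppose that the pair is blocked at a step $k$ in the stated range.

Some cell $A\subset C_3$ of $\mathcal A$ has a face in $\{x=3\}$ and side at least $1/(2\kappa)\ge2\ell$. For $d=1$, this holds because its side is at least $2^{-k}$. For $d\ge2$, it holds because at most $1+k(2^{d-1}-1)\le(2\kappa)^{d-1}$ cells tile that face of $C_3$.

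By Proposition 5(a), $\alpha(A)=0$, and $\tilde U=\Gamma$ at the center of $A$. Every other cell contributes at most $\Gamma-c\ell^2=0$ to $\tilde V$ there. Hence $E_{\mathcal A}\ge\Gamma>J_-$, and the pair stays blocked by Proposition 5(c). The error at $s_-$ is $e_-=H/4$. □

Letting $c\to\infty$ shows that Proposition 2 has no analogue for $\gamma>1/4$, whatever its constants and however the number of exceptional steps depends on $\varepsilon$, $\gamma$ and $V^*$.

**4.3. The Threshold 1/3.**

**Proposition 7.** *Let $\gamma>1/3$ and $c\ge16H$. There is a two-action MDP on $\mathcal S$, with a 1-Lipschitz value function, for which the greedy rule satisfies*
$$\|V_k-V^*\|_\infty\ge\frac H{16}\qquad\text{for all }k\ge0 .$$
*There is also a state at which every policy greedy for any $V_k$ loses at least $\gamma H/16$.*

*Proof.* Since $\frac{1-\gamma}{1+\gamma}<\frac12$, we can choose $q\in(1/\sqrt2,1)$ with
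$$1-\frac1{2q^2}>\frac{1-\gamma}{1+\gamma}.$$
Take $e_+=e_-=e\in(H/16,H/4]$ such that $\Gamma=(1+\gamma)e=q^2c\delta^2$, where $\delta$ is a power of 2. This is possible because consecutive values of $\delta^2$ differ by a factor 4. Then $\delta^2\le2\Gamma/c\le1/16$, condition (5) holds, and
$$\Gamma-\tfrac12c\delta^2>J_- . \tag{7}$$

Call a cell of $\mathcal A$ *critical* if its $x$-range is the dyadic interval $I=[3+\delta,3+2\delta]$. We show by induction that the pair stays blocked and that no critical cell is split. Under the induction hypothesis, no cell has an $x$-range starting in the interior of $I$.

*A large residual.* Fix $s$ with $x=3+q\delta$, where $\tilde U(s)=\Gamma$. Cells in $\{x\le3\}$ contribute at most 0 to $\tilde V(s)$. Any other cell $A$ has an $x$-range starting at $3+p\delta$, with $0\le p\le1$ or $p\ge2$.

If $p\ge2$, its contribution is at most $c\delta^2(q^2-(2-q)^2)<0$. If $p\le1$, test the definition of $\alpha(A)$ at a point with $x=3+p\delta/2$ and the other coordinates of a point of $A$. This gives $\alpha(A)\le c\delta^2p^2/2$. The contribution is then at most
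$$c\delta^2\big(\tfrac12p^2-(p-q)_+^2\big)\le c\delta^2\big(\tfrac12-(1-q)^2\big),$$
since the left side increases with $p\in[0,1]$. The right side is positive, so
$$E_{\mathcal A}\ge\Gamma-\tfrac12c\delta^2+c\delta^2(1-q)^2. \tag{8}$$

*Critical cells have a smaller residual.* Let $A$ be critical. We claim that $\tilde U+c\operatorname{dist}(\cdot,A)^2\ge c\delta^2/2$ everywhere. For $x\le3$ or $x\ge15/4$, the distance is at least $\delta$. In between, the claim follows from Proposition 5(a), from $\Gamma\ge c\delta^2/2$, and from
$$(x-3)^2+(3+\delta-x)_+^2\ge\delta^2/2.$$
Thus $\alpha(A)\ge c\delta^2/2$, and $U-V\le\Gamma-c\delta^2/2$ on $A$.

By (7) and (8), neither a critical cell nor $C_1$ is selected in $\mathcal A$. Together with Proposition 5(c), this completes the induction. The error at $s_\pm$ stays equal to $\pm e$.

Finally, at a state with $h=\Delta/2$, action $+$ is strictly greedy for every $V_k$. It loses $\Delta-h=\gamma e$. □

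For $d=1$, the bound of [BB20] for the initial partition is $4H$. No number of greedy steps improves this guarantee by more than a factor 64.

**4.4. The Range of $\theta$.** As $\gamma\to1$, the condition of Proposition 4 is optimal up to a factor 2.

**Proposition 8.** *Let $(1-\gamma)/\gamma<\theta\le1$ and $c\ge16H$. There is a two-action MDP on $\mathcal S$, with a 1-Lipschitz value function, for which the $\theta$-rule satisfies $\|V_k-V^*\|_\infty\ge H/4$ for all $k$.*

*Proof.* Take $e_-=0$ and $e_+=H/4$. Condition (5) holds, and being blocked is now a condition on $\mathcal B$ alone. Proposition 5(c) preserves it at every step. □

**Remark on multi-step operators:** If $T$ is replaced by $T^\rho$, the thresholds apply to $\gamma^\rho$. The proofs of Section 3 are unchanged. For the examples, build $v$ and $h$ with $\gamma^\rho$ in place of $\gamma$, keep $\gamma$ in the terms $\gamma v(s_\pm)$, and subtract $(e_++e_-)\Lambda_1$ from $r(\cdot,+)$. Induction gives $(T^jV'-v)(s_\pm)=\pm\gamma^je_\pm$, so $T^\rho V'=f-\gamma^\rho e_-$ as required. A convergence guarantee therefore needs $\rho\ge\log3/\log(1/\gamma)$, about $1.1$ times the horizon.

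## 5. One Example for All Large $c$

In Section 4, the reward of action $+$ becomes steeper as $c$ grows. One might hope to avoid the failure by choosing $c$ large compared with all the data. The next example rules this out.

**Proposition 9.** *For each $\gamma\in[0.9,1)$, there is a two-action MDP on $[0,8]$, with Lipschitz rewards, dynamics and value function, and $-1\le V^*\le7$, with the following property. For every $c\ge448$, the greedy rule started from the eight unit cells satisfies*
$$\|V_k-V^*\|_\infty\ge7\qquad\text{for all }k\ge2 .$$

By (4), the error of uniform partitions on this MDP tends to zero as $D\to0$ and $c\to\infty$.

*Proof.* **The MDP.** Let $g$ equal $-1$ on $[0,3.25]$, $0$ on $[3.75,4.25]$ and $7$ on $[4.75,6]$. Set $g(7)=-0.1$ and $g(8)=-0.2$, and interpolate linearly. Write $t=8-s$, so that $g=-0.2+t/10$ on $[7,8]$.

Action 1 has $\varphi_1\equiv0$ and $r(s,1)=g(s)+\gamma$. Action 2 has
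$$r(s,2)=7(1-\gamma)-8\min\{1,(6-s)_+\},\qquad \varphi_2(s)=\begin{cases}5,&s\le7,\\ 4+t\cos(512\pi\log_2t),&7<s<8,\\ 4,&s=8.\end{cases}$$
These functions are Lipschitz. If $t=2^{-j}$ with $j\ge0$ an integer, then $\varphi_2=4+t$. If $t=\sigma2^{-j}$ with $\sigma=2^{-1/512}$, then $\varphi_2=4-t$.

Let $\mathcal K$ be the set of continuous $F:[0,8]\to[-1,7]$ with $F(0)=-1$. For $F\in\mathcal K$,
$$TF=\max\{g,\ r(\cdot,2)+\gamma F\circ\varphi_2\}\in\mathcal K,\qquad TF=g\ \text{ on }[0,6].$$
Hence $V^*\in\mathcal K$ and $V^*=g$ on $[0,6]$. Since $\varphi_2$ takes values in $[3,5]$, the function $V^*=TV^*$ is Lipschitz.

The coefficients of $QTF$ equal $-1$ on cells in $[0,3]$, and are at most 0 on cells in $[3,4]$. So $PQT$ also preserves $\mathcal K$. For all partitions, we obtain $V\in\mathcal K$, $U=-1$ on $[0,3]$, and
$$U-V\le1\ \text{ on }[0,4],\qquad U-TV\le7\ \text{ on }[0,6]. \tag{9}$$

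Suppose that $[3,4]\in\mathcal A$. All cells in $[0,4]$ then have $\alpha=-1$, so $V(4-t)=-1$ whenever $\sqrt{8/c}\le t\le1$. Since $7-8\gamma\le-0.2$, it follows that
$$TV=g\quad\text{at }t=\sigma2^{-j},\ \text{ provided that } c4^{-j}\ge28. \tag{10}$$

Let $m\ge2$ be the largest integer with $c4^{-m}\ge28$.

**The first $m$ steps.** We claim that at step $k\le m$, the partition $\mathcal A$ results from splitting $[4,5]$ $k$ times towards 4, and $\mathcal B$ from splitting $[7,8]$ $k$ times towards 8. Assume this at step $k$. Put $\delta=2^{-k}$ and
$$U'(s)=\min\{7,\ c(s-4)_+^2,\ -1+c(s-3)_+^2\},\qquad V'=PU'\in\mathcal K .$$
Since $c\delta^2/2\ge7$, every cell in $[4+\delta,8]$ has $\alpha=7$. Thus $V'=7$ on that interval. Consequently $TV'=7$ on $[5,7]$, and at $t=2^{-j}$ for $0\le j\le k$.

Every cell of $\mathcal B$ in $[4,8]$ contains one of these points, so it has $\beta=7$. Also $\beta([3,4])=0$, and the first three cells have $\beta=-1$. Hence $QTV'=U'$, which identifies $V=V'$ and $U=U'$.

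At $4+\delta/2$ we have $U=7$ and $V\le0$, because $c\delta^2/4\ge7$. Outside $(4,4+\delta)$ we have $U-V\le1$. The rule therefore splits $[4,4+\delta]$ in $\mathcal A$.

On $[0,7]$ we have $U-TV\le7$. On $[7,8]$ we have $U-TV\le7.2-t/10$, with equality at $t=\sigma\delta$ by (10). All maximizers thus have $t<\delta$, and the rule splits $[8-\delta,8]$ in $\mathcal B$. This proves the claim.

**All later steps.** Put $\delta=2^{-m}$, so that $28\le c\delta^2<112$. We show by induction that $[3,4]\in\mathcal A$ and $[4,5]\in\mathcal B$ at every step $k\ge m$. Under this hypothesis,
$$U(s)=\min\{7,c(s-4)^2\}\qquad\text{on }[4,6]. \tag{11}$$
The upper bound holds because the cell ending at 4 has $\beta=0$. For the lower bound on $[4,4.75]$, cells in $[4,8]$ contribute at least 7, and a cell $B\subset[0,4]$ contributes at least
$$\beta(B)+c\operatorname{dist}(4,B)^2+c(s-4)^2\ge TV(4)+c(s-4)^2=c(s-4)^2.$$
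On $[4.75,6]$, we have $U\ge TV=7$.

Let $\ell=\sqrt{7/c}$. By (R1), $V\le U$ and (11),
$$V(4+\ell)\le\tfrac12\big[U(4+\tfrac23\ell)+U(4+\tfrac43\ell)\big]+\tfrac19c\ell^2=\tfrac56\cdot7 .$$
Hence $E_{\mathcal A}\ge7/6$. By (9), the cell $[3,4]$ is not selected in $\mathcal A$.

By (11) and $c\delta^2\ge28$, every cell of $\mathcal A$ in $[4+\delta,5]$ has $\alpha=7$. In particular, $V(4+\delta)=V(4.25)=7$, and $U=TV=7$ at $t=\delta$. Moreover,
$$\sqrt c\,(1-\sigma)\delta\le\sqrt{112}\,\frac{\ln2}{512}<0.015 .$$
Applying (R2) to $TV+1$ gives $U+1\ge(\sqrt8-0.015)^2>7.9$ at $t=\sigma\delta$. There $TV\le-0.1$ by (10), so $E_{\mathcal B}>7$. By (9), the cell $[4,5]$ is not selected in $\mathcal B$.

This completes the induction. For all $k\ge2$ we have $V_k(4.25)=7$, whereas $V^*(4.25)=0$. □

## 6. Comparison with Matching Pursuit on Exact Indicators

With exact indicators of one partition into half-open cells, the approximation solves $V=\sup_A TV$ on each cell $A$. The rule of [Bac19], stated there for finite state spaces, splits a cell on which $TV$ has the largest oscillation. On a continuous state space with dyadic splits, it has its own threshold.

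**Proposition 10.** *If $\gamma<1/2$, this rule gives $\|V_k-V^*\|_\infty\le\varepsilon/(1-2\gamma)$ for all but at most $N(\varepsilon)$ values of $k$. If $\gamma>1/2$, there is a one-action Lipschitz MDP on $[0,3]$ for which, starting from the unit cells, the error is at least 1 for all $k$.*

*Proof.* Since $V\ge TV$, we have $V\ge V^*$. Let $u=\|V-V^*\|_\infty$, so that $V^*\le TV\le V^*+\gamma u$. The selected cell $A$ satisfies
$$(1-\gamma)u\le\sup(V-TV)\le\gamma u+\omega(A),$$
which proves the first claim.

For the second, take $\varphi(s)=\min\{s,5-3s/2\}$ and $r(s)=(1-\gamma)(1-s)_+$. While $[0,1)$ is a cell, $V=1$ on it and $V=0$ on $[1,2)$. The oscillation of $TV$ on $[0,1)$ is $1-\gamma$. However, $TV$ jumps by $\gamma>1-\gamma$ at $8/3$, which is interior to a cell of every dyadic partition. So $[0,1)$ is never split, although $V^*(s)=1-s$ there. □

## 7. Conclusion

In the worst case, greedy refinement of soft indicators loses its efficiency above $\gamma=1/4$ and its convergence above $\gamma=1/3$. The experiments of [BB20] use effective discount factors of at least $0.99$, so their success rests on properties of those instances. Convergence can be restored by the $\theta$-rule with $\theta<(1-\gamma)/2$. By (4), it is also restored by additionally splitting a largest cell of each partition at every step.

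We have not treated the boundary values of $\gamma$. For a fixed Lipschitz MDP with $c\to\infty$, we prove convergence below $1/3$ and possible failure from $0.9$ on. The range between them remains open.
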